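# Sharp Continuity Bounds for Value Functions in Information Structures for Zero-Sum Games with One Compact Action Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hogeboom-Burr and Yüksel showed that the value of a zero-sum game is continuous under total variation convergence of information structures. We assume only that the players' beliefs up to a finite order $k$ converge in distribution, and we determine how far the value can then jump. Suppose that one player has a compact metric action space $\mathbb U$, and that the cost is bounded, 1-Lipschitz in that player's action, and equicontinuous in the state. The jump is then at most a universal constant times
$$M_k(\mathbb U)=\inf_{\lambda\in\mathcal P(\mathbb U)}\ \sup_{u\in\mathbb U}\int_0^\infty\min\Big\{1,\frac1k\log\frac1{\lambda(B(u,\epsilon))}\Big\}\,d\epsilon .$$
No absolute continuity is needed, and the other player's action space can be any standard Borel space. For every compact $\mathbb U$ and every $k$, some game attains the bound up to a universal constant. We also give a one-sided estimation condition for semicontinuity of the value under ordinary weak convergence of information structures.

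## 1. Introduction

An information structure is the joint law of a hidden state and of the measurements on which the players act. This law is rarely known exactly, so one would like to know which of its features the value of a game depends on, and how strongly.

Hogeboom-Burr and Yüksel [11] proved, on standard Borel spaces, that the value of a zero-sum game is continuous in total variation but not under weak or setwise convergence. Total variation is a demanding notion: quantizing a continuous measurement, however finely, gives a structure at maximal distance from the original. A much weaker notion compares the players' beliefs about the state, their beliefs about each other's beliefs, and so on. For finite games, convergence of beliefs of all orders implies convergence of values [15, 16]. However, no finite order controls all games at once [8].

This paper determines what a given finite order does control. For costs that are Lipschitz on one player's compact action space, the largest possible jump of the value is, up to universal constants, a majorizing-measure functional of that space alone.

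## 2. Preliminaries, Literature Review and Statement of Main Results

### 2.1. Information Structure Models and Assumptions

The state space $\mathbb X$ and the measurement spaces $\mathbb Y^1,\mathbb Y^2$ are Borel subsets of Polish spaces. An *information structure* is the law $\mu\in\mathcal P(\mathbb X\times\mathbb Y^1\times\mathbb Y^2)$ of $(x,y^1,y^2)$. Its marginal $\zeta$ on $\mathbb X$ is the prior. The opponent of Player $i$ is denoted by $-i$.

A zero-sum game is a triple $g=(c,\mathbb U,\mathbb V)$. Player 1 chooses $u\in\mathbb U$ to minimize the cost $c(x,u,v)$, and Player 2 chooses $v\in\mathbb V$ to maximize it. A policy $\gamma^i$ is a stochastic kernel from $\mathbb Y^i$ to Player $i$'s actions. We extend $c$ bilinearly to mixed actions and set
$$\overline J(\mu,\gamma^1)=\sup_{\gamma^2}E_\mu\, c(x,\gamma^1(y^1),\gamma^2(y^2)),\qquad \underline J(\mu,\gamma^2)=\inf_{\gamma^1}E_\mu\, c(x,\gamma^1(y^1),\gamma^2(y^2)).$$
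When $\inf\overline J=\sup\underline J$, this number is the value $J^*(g,\mu)$. A saddle point in deterministic policies, when there is one, has the same value.

**Assumptions.**

*B1*: The space $(\mathbb U,d)$ is compact metric and $\mathbb V$ is standard Borel. The cost is bounded and Borel, and the family $\{c(\cdot,\cdot,v):v\in\mathbb V\}$ is equicontinuous at every point of $\mathbb X\times\mathbb U$.

*B2*: $|c(x,u,v)-c(x,u',v)|\le d(u,u')$ for all $x,u,u',v$.

Every bounded continuous cost with two compact action spaces satisfies B1. Throughout, $\mathbb U$ has at least two points.

We record three consequences of B1. First, by compactness of $\mathbb U$,
$$\sup_{u,v}|c(x',u,v)-c(x,u,v)|\to0\quad\text{as }x'\to x.\tag{2.1}$$

Second, there is a countable $\mathbb V_0\subset\mathbb V$ such that each $c(\cdot,\cdot,v)$ is a pointwise limit of functions $c(\cdot,\cdot,v_n)$ with $v_n\in\mathbb V_0$. To find it, arrange convergence on a countable dense subset of $\mathbb X\times\mathbb U$, using separability of $\mathbb R^{\mathbb N}$, and then use equicontinuity.

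Third, near-best replies can be selected measurably from $\mathbb V_0$, or from a countable dense subset of $\mathbb U$. Hence, with regular conditional laws,
$$\overline J(\mu,\gamma^1)=E\sup_{v\in\mathbb V_0}E[c(x,\gamma^1(y^1),v)\mid y^2],\qquad \underline J(\mu,\gamma^2)=E\inf_{u\in\mathbb U}E[c(x,u,\gamma^2(y^2))\mid y^1].\tag{2.2}$$

### 2.2. Convergence of information structures

Following Mertens and Zamir [17], let $\mathbb T_0$ be a single point and let $\mathbb T_{n+1}=\mathcal P(\mathbb X\times\mathbb T_n)$, with the weak topology. Player $i$'s *belief of order* $n$ is the $\mathbb T_n$-valued function $\theta^i_n$ of $y^i$ defined by
$$\theta^i_{n+1}=\operatorname{Law}(x,\theta^{-i}_n\mid y^i).$$
By induction, $\theta^i_n$ is a fixed continuous function of $\theta^i_{n+1}$. We write $\mu^{(k)}$ for the law of $(x,\theta^1_k,\theta^2_k)$ under $\mu$.

**Definition 2.1.** A sequence $\mu_m$ *converges to $\mu$ at order $k$* if $\mu_m^{(k)}\to\mu^{(k)}$ weakly.

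Both the priors and the measurement spaces may vary with $m$. Total variation convergence implies convergence at every order (Corollary 3.11).

**Definition 2.2.** Let $B(u,\epsilon)$ denote a closed ball in $\mathbb U$, let $D=\operatorname{diam}\mathbb U$, and let $\phi_k(s)=\min\{1,s/k\}$. Set
$$M_k(\mathbb U)=\inf_{\lambda\in\mathcal P(\mathbb U)}\sup_{u\in\mathbb U}\int_0^D\phi_k\Big(\log\frac1{\lambda(B(u,\epsilon))}\Big)d\epsilon .$$

If $\mathbb U$ has a $\delta$-net of $N$ points, then
$$\frac D{3k}\le M_k(\mathbb U)\le\delta+\frac{D\log N}k.\tag{2.3}$$
For the lower bound, one of two disjoint open balls of radius $D/2$ has mass at most $1/2$. For the upper bound, take $\lambda$ uniform on the net. In particular, $M_k(\mathbb U)\to0$.

### 2.3. Literature review

**2.3.1. Single Decision-Maker Problems.** Yüksel and Linder [27] studied continuity in the measurement channel, and Kara and Yüksel [13] studied continuity in the prior. Wu and Verdú [26] treated the minimum mean-square error. Hellwig [10] strengthened weak convergence by also requiring convergence of conditional laws. The condition in Section 3.5 is a one-sided version of that idea.

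**2.3.2. Zero-Sum Games.** Existence of a value without absolute continuity goes back to Mamer and Schilling [14]. Einy, Haimanko and Tumendemberel [6] proved Lipschitz continuity of the value in total variation of the common prior.

Theorem 3.1(i) of [11] gives continuity in total variation for absolutely continuous information structures, compact action spaces, and bounded measurable costs that are continuous in the actions. Theorem 3.6 of [11] gives continuity under weak convergence of priors, for bounded continuous costs and fixed, conditionally independent channels that are continuous in total variation.

For finite state and action sets, convergence at every order implies convergence of the value; see Mertens [15, Lemma 2] and Mertens, Sorin and Zamir [16, Proposition III.4.3]. Gossner and Mertens [9] showed that the values of all finite games determine the law of the beliefs.

Gensbittel, Pęski and Renault [8, Theorem 2 and Section 5.1] found an $\epsilon>0$ with the following property. For every $k$, two structures agree up to order $k$, yet their values differ by more than $\epsilon$ in some finite game with costs in $[-1,1]$. This result and those of [15, 16] are the closest to ours. They do not give the size of the jump as a function of the order and the action space.

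**2.3.3. Teams and General Games.** Weinstein and Yildiz [25] showed that the influence of high-order beliefs on equilibrium actions decays exponentially under a contraction condition. We assume no such condition. Bergemann, Morris and Veiel [1] study a topology for equilibrium outcomes of general games, based on approximate common knowledge.

### 2.4. Contributions of the paper

(i) Under B1 and B2, convergence at order $k$ allows the value to jump by at most $CM_k(\mathbb U)$. The bound does not involve $\mathbb X$, $\mathbb V$ or $\|c\|_\infty$.

(ii) For each compact $\mathbb U$ and each $k$, this bound is optimal up to a universal constant, in the worst case over games. We deduce a characterization of the action spaces for which the jump is $O(1/k)$.

(iii) Under B1 and ordinary weak convergence, a condition on one player's estimation errors gives semicontinuity of the value. Imposed on both players, it gives convergence at every order. This recovers Theorems 3.1(i) and 3.6 of [11] without absolute continuity or conditional independence.

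## 3. Zero-Sum Games

Our main result is the following.

**Theorem 3.1.** *There is a universal constant $C$ such that the following statements hold for every compact metric space $\mathbb U$ and every $k\ge1$.*

*(i) Let B1 and B2 hold. If $\mu_m\to\mu$ at order $k$, then*
$$\limsup_{m\to\infty}|J^*(g,\mu_m)-J^*(g,\mu)|\le C\,M_k(\mathbb U).$$

*(ii) There are finite sets $\mathbb X,\mathbb V$, a game $g=(c,\mathbb U,\mathbb V)$ satisfying B1 and B2, and finitely supported structures $\mu,\nu$ with $\mu^{(k)}=\nu^{(k)}$, such that*
$$J^*(g,\nu)-J^*(g,\mu)\ge M_k(\mathbb U)/C.$$

*(iii) Under B1 alone, the value exists for every information structure. If $\mu_m\to\mu$ at every order, then $J^*(g,\mu_m)\to J^*(g,\mu)$.*

The objects in (ii) depend on $\mathbb U$ and $k$. Taking $\mu_m=\nu$ shows that (i) cannot be improved beyond a constant factor. Part (iii) is the form that the qualitative results of [14, 15, 16] take under B1, and we obtain it as a by-product.

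### 3.1. Policies that use finitely many orders of beliefs

**Proposition 3.2.** *Let B1 and B2 hold and let $k\ge4$. There are Borel rules $\gamma^i=\gamma^i(\theta^i_{k-1})$, depending only on $g$ and $k$, such that for every $\mu$,*
$$\overline J(\mu,\gamma^1)-\underline J(\mu,\gamma^2)\le C\,M_k(\mathbb U).$$
*Each rule mixes over a fixed countable set of actions.*

In the proof the players run a learning procedure in which each round uses two more orders of beliefs. Player 1 uses optimistic regularization [18, 21] with a multiscale entropy, as in [2]. Player 2 uses a quadratic regularizer weighted by Player 1's current play. This adapts Sherman's area-convex regularizer [20] (see also [12]), and it is what removes the dependence on $\mathbb V$.

*Proof.* Rescale so that $D=1$. Choose $\lambda$ for which the supremum $I$ in Definition 2.2 is at most $2M_k(\mathbb U)$.

*Step 1: chains.* Put $h_j(u)=\log(1/\lambda(B(u,2^{-j})))$ and $\mathbb U_j=\{u:h_j(u)\le k\}$. These sets decrease, and $\mathbb U_0=\mathbb U$.

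For each $0\le j\le k$, select balls of radius $2^{-j}$ centered in $\mathbb U_j$, one at a time. Each new ball must be disjoint from the earlier ones and have at least half the supremal mass among such balls. The selection stops after at most $e^k$ steps. For $u\in\mathbb U_j$, let $a_j(u)$ be the center of the first selected ball that meets $B(u,2^{-j})$. Then
$$d(u,a_j(u))\le2^{1-j},\qquad\lambda(B(a_j(u),2^{-j}))\ge\tfrac12e^{-h_j(u)}.$$
At level $0$ there is a single center $u_0$.

Let $j(u)$ be the largest $j\le k$ with $u\in\mathbb U_j$. The *chain* of $u$ is the set of *links* $(j,a_{j-1}(u),a_j(u))$ for $1\le j\le j(u)$. Its endpoint is $\hat u=a_{j(u)}(u)$. There are finitely many chains.

If $j(u)<k$, the integrand in Definition 2.2 equals $1$ for $\epsilon\le2^{-j(u)-1}$, so $2^{-j(u)-1}\le I$. Since $2^{1-k}\le1/k$, in all cases
$$d(u,\hat u)\le4I+1/k.\tag{3.1}$$
Splitting the same integral into dyadic intervals gives $\sum_{j\le j(u)}2^{-j}h_j(u)\le2kI$.

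For a link $e=(j,a,a')$, set
$$w_e=6\cdot2^{-j},\qquad\pi_e=\lambda(B(a,2^{1-j}))\,\lambda(B(a',2^{-j})),\qquad z_e(x,v)=\frac{c(x,a',v)-c(x,a,v)}{w_e}.$$
Then $|z_e|\le1$ by B2, and the $\pi_e$ of any one level sum to at most $1$.

Write $\langle p,z\rangle=\sum_ew_ep_ez_e$. Squares and absolute values of vectors are taken coordinatewise. Let $P$ be the convex hull of the indicator vectors of chains, so that $\langle p,1\rangle\le6$ on $P$. Suppose Player 1 draws a chain with mean $p$ and plays its endpoint. The cost against a mixed action $q$ is then
$$f(p,q)=c(x,u_0,q)+\langle p,z(x,q)\rangle .$$

Define
$$R(p)=\sum_ew_e\Big(p_e\log\frac{p_e}{\pi_e}-p_e+\pi_e\Big),\qquad H(p,p')=\sum_ew_e\big(\sqrt{p_e}-\sqrt{p'_e}\big)^2.$$
The function $R$ is nonnegative and strictly convex. Evaluating it on chains shows that, on $P$,
$$R\le6+\sup_u\sum_{j=1}^{j(u)}6\cdot2^{-j}\big(2\log2+2h_j(u)\big)\le\Theta:=15+24kI.$$

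Let $\Lambda=864$. Put $\Phi(L)=\min_{p\in P}\{\langle p,L\rangle+\Lambda R(p)\}$, and let $S(L)$ be the minimizer, which is continuous in $L$. Its coordinates are positive, because every link lies in some chain and $s\log s$ has slope $-\infty$ at $0$. The first-order condition and the inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ give
$$\langle p,L\rangle+\Lambda R(p)\ge\Phi(L)+\Lambda H(p,S(L)),\qquad p\in P.\tag{3.2}$$

*Step 2: the procedure.* Let $T=\lfloor(k-2)/2\rfloor\ge k/5$ and $\eta=1/(2T+1)$. Enumerate the set $\mathcal Q$ of finitely supported rational mixtures on $\mathbb V_0$. Start with $p_0=S(0)$. For $t\ge0$, let $q_t$ be the first element of $\mathcal Q$ that maximizes
$$\Psi_t(q)=E\Big[\sum_{s=1}^tf(p_s,q)-\langle p_t,z(x,q)^2\rangle\ \Big|\ y^2\Big]$$
over $\mathcal Q$ to within $\eta$. Put $z_t=z(x,q_t)$ and $L_0=0$. For $t\ge1$, define
$$p_t=S\big(E[L_{t-1}+z_{t-1}\mid y^1]\big),\qquad\ell_t=z_t+z_t^2-z_{t-1}^2,\qquad L_t=L_{t-1}+\ell_t .$$
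By induction, $p_t$ is a Borel function of $\theta^1_{2t}$ and $q_t$ is a Borel function of $\theta^2_{2t+1}$. These functions do not depend on $\mu$.

Let $\gamma^2=T^{-1}\sum_{t=1}^Tq_t$. Let $\gamma^1$ draw a chain with mean $T^{-1}\sum_{t=1}^Tp_t$ and play its endpoint. A triangulation of $P$ makes this choice Borel. Both rules use beliefs of order at most $2T+1\le k-1$.

*Step 3: Player 2's inequality.* Write $\delta_t=z_t-z_{t-1}$ and $A_t=E\sum_{s=1}^tf(p_s,q_t)$, with $A_0=0$. Near-optimality of $q_T$ and (2.2) give
$$T\,\overline J(\mu,\gamma^1)\le A_T+6+\eta.\tag{3.3}$$
The function $\Psi_{t-1}$ is a concave quadratic. Comparing $q_{t-1}$ with $(q_{t-1}+q_t)/2\in\mathcal Q$ yields
$$\Psi_{t-1}(q_t)\le\Psi_{t-1}(q_{t-1})-\tfrac12E[\langle p_{t-1},\delta_t^2\rangle\mid y^2]+2\eta.$$
Taking expectations and rearranging, we obtain
$$A_t-A_{t-1}\le E\Big[c(x,u_0,q_t)+\langle p_t,\ell_t\rangle+\langle p_{t-1}-p_t,z_t^2-z_{t-1}^2\rangle-\tfrac12\langle p_{t-1},\delta_t^2\rangle\Big]+2\eta.\tag{3.4}$$

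*Step 4: Player 1's inequality.* A bar denotes conditional expectation given $y^1$. Put $\tilde p_t=S(\bar L_t)$, so that $\tilde p_0=p_0$. Set $H_0=0$ and $H_t=H(p_t,\tilde p_{t-1})+H(\tilde p_t,p_t)$. Apply (3.2) first with $(L,p)=(\bar L_{t-1}+\bar z_{t-1},\tilde p_t)$ and then with $(L,p)=(\bar L_{t-1},p_t)$. This gives
$$\Phi(\bar L_t)\ge\Phi(\bar L_{t-1})+\langle p_t,\bar\ell_t\rangle+\langle\tilde p_t-p_t,\bar\ell_t-\bar z_{t-1}\rangle+\Lambda H_t.\tag{3.5}$$
Since $p_t$ and $\tilde p_t$ are functions of $y^1$, the bars inside the brackets disappear on taking expectations.

*Step 5: cancellation.* We have $|z_t^2-z_{t-1}^2|\le2|\delta_t|$ and $|\ell_t-z_{t-1}|\le3|\delta_t|$. The absolute values of the two cross terms in (3.4) and (3.5), without bars, therefore sum to at most
$$5\langle|p_t-p_{t-1}|,|\delta_t|\rangle+3\langle|\tilde p_t-p_{t-1}|,|\delta_t|\rangle.\tag{3.6}$$
For $a,b\ge0$, $|\delta|\le2$ and $r=|\sqrt a-\sqrt b|$,
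$$|a-b||\delta|\le(2\sqrt b\,r+r^2)|\delta|\le\tfrac1{16}b\delta^2+18r^2 .$$
Moreover $\sqrt H$ is a metric, so $H(p_t,p_{t-1})$ and $H(\tilde p_t,p_{t-1})$ are both at most $3(H_t+H_{t-1})$. Hence (3.6) is at most
$$\tfrac12\langle p_{t-1},\delta_t^2\rangle+432(H_t+H_{t-1}).$$
The first term is absorbed by the negative term in (3.4). After summing over $t$, the second is absorbed by $\Lambda\sum_tH_t$ from (3.5). Since $\Phi(0)\ge0$, we conclude that
$$A_T\le E\sum_{t=1}^Tc(x,u_0,q_t)+E\,\Phi(\bar L_T)+2T\eta.\tag{3.7}$$

Let $p^*(y^1)$ be the indicator of a chain that minimizes the conditional cost against $\gamma^2$. Because $L_T=\sum_{t=1}^Tz_t+z_T^2-z_0^2$,
$$E\,\Phi(\bar L_T)\le E\sum_{t=1}^T\langle p^*,z_t\rangle+6+\Lambda\Theta.$$
By (2.2) and (3.1), $Ef(p^*,\gamma^2)\le\underline J(\mu,\gamma^2)+4I+1/k$. Combining these bounds with (3.3) and (3.7) gives
$$\overline J(\mu,\gamma^1)-\underline J(\mu,\gamma^2)\le\frac{13+\Lambda(15+24kI)}T+4I+\frac1k .$$
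Since $T\ge k/5$ and $I\le2M_k(\mathbb U)$, the claim follows from (2.3). $\square$

### 3.2. Passing to the limit

Call a policy *discrete* if it mixes over a fixed countable set of actions. Let $g_\delta$ be the game in which Player 1 is restricted to a finite $\delta$-net with at least two points. Put
$$\omega_\delta(x)=\sup\{|c(x,u,v)-c(x,u',v)|:d(u,u')\le\delta,\ v\in\mathbb V\}.$$
Under B1, this function is bounded, is continuous by (2.1), and decreases pointwise to $0$ as $\delta\downarrow0$.

**Lemma 3.3.** *Under B1, the value exists, both players have discrete $\epsilon$-optimal policies for every $\epsilon>0$, and*
$$|J^*(g,\mu)-J^*(g_\delta,\mu)|\le\int\omega_\delta\,d\zeta.\tag{3.8}$$

*Proof.* The game $g_\delta$ satisfies B2 for a multiple of the discrete metric. By Proposition 3.2 and (2.3), it has discrete policies with $\overline J-\underline J\le\epsilon$. In $g$, the same policies have $\overline J-\underline J\le\epsilon+\int\omega_\delta\,d\zeta$, which can be made arbitrarily small. The values of both games lie between these last two guarantees, which gives (3.8). $\square$

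**Lemma 3.4.** *Let B1 hold, and let $\mathbb S$ be a Borel subset of a Polish space. Let $s_m$ and $s$ be $\mathbb S$-valued functions of Player $i$'s measurement under $\mu_m$ and $\mu$. Suppose that $\operatorname{Law}_{\mu_m}(x,s_m\mid y^{-i})$ converges in distribution to $\operatorname{Law}_\mu(x,s\mid y^{-i})$. Then every discrete policy $\gamma=\gamma(s)$ of Player $i$ satisfies*
$$\limsup_mJ^*(g,\mu_m)\le\overline J(\mu,\gamma)\ \text{ if }i=1,\qquad\liminf_mJ^*(g,\mu_m)\ge\underline J(\mu,\gamma)\ \text{ if }i=2.$$

*Proof.* We can approximate $\gamma$, in mean total variation under $\mu$, by continuous maps from $\mathbb S$ into simplices over finite action sets. To do so, truncate the action set, use density of bounded continuous functions in $L^1$, and project onto the simplex. An error $\epsilon$ changes the guarantee under $\mu$ by at most $\epsilon\|c\|_\infty$. So we may assume that $\gamma$ is such a map.

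For $i=1$ and $\tau\in\mathcal P(\mathbb X\times\mathbb S)$, put
$$G(\tau)=\sup_v\int c(x,\gamma(s),v)\,\tau(dx,ds).$$
By (2.1), the integrands are uniformly bounded and equicontinuous. On a separable metric space, weak convergence is uniform over any such family [5, Corollary 11.3.4]. Thus $G$ is bounded and continuous. By (2.2),
$$J^*(g,\mu_m)\le E_{\mu_m}G\big(\operatorname{Law}(x,s_m\mid y^2)\big)\longrightarrow\overline J(\mu,\gamma).$$
For $i=2$, use $G(\tau)=\inf_u\int c(x,u,\gamma(s))\,d\tau$ in the same way. $\square$

*Proof of Theorem 3.1(i) and (iii).* For $k\ge4$, apply Lemma 3.4 to the policies of Proposition 3.2, taking $s_m$ and $s$ to be the beliefs $\theta^i_{k-1}$. The conditional law in the lemma is then $\theta^{-i}_k$, which converges in distribution. All limit points of $J^*(g,\mu_m)$ therefore lie in $[\underline J(\mu,\gamma^2),\overline J(\mu,\gamma^1)]$. This interval contains $J^*(g,\mu)$ and has length at most $CM_k(\mathbb U)$.

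For $k\le3$, restrict Player 1 to a single action. This raises each value by an amount in $[0,D]$. The restricted value is the mean of a bounded continuous function of $\theta^2_1$, so it converges. The jump is thus at most $D\le9M_k(\mathbb U)$. This proves (i).

For (iii), part (i) and (2.3) give $J^*(g_\delta,\mu_m)\to J^*(g_\delta,\mu)$. The priors converge weakly, so (3.8) bounds the jump for $g$ by $2\int\omega_\delta\,d\zeta$. Now let $\delta\downarrow0$. $\square$

### 3.3. Optimality of the bound

We first build examples at a single scale of $\mathbb U$ and then nest them. For nesting to work, Player 2's guarantee must hold conditionally on every measurement of Player 1.

**Definition 3.5.** A *test of order $n$ and margin $\rho\ge0$* on a finite action set $A$ consists of finite sets $\mathbb X,\mathbb V$, a cost $a:\mathbb X\times A\times\mathbb V\to\mathbb R$, and finitely supported structures with $\mu^{(n)}=\nu^{(n)}$, such that:

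- (T1) under $\mu$, Player 1 has a deterministic policy $\gamma^1$ with $\overline J(\mu,\gamma^1)\le0$;
- (T2) under $\nu$, Player 2 has a policy $\gamma^2$ with $E_\nu[a(x,u,\gamma^2(y^2))\mid y^1]\ge\rho$ almost surely, for every $u\in A$.

**Lemma 3.6.** *Let $\kappa=1/1152$. For all $N\ge2$ and $k\ge1$, there is a test on $N$ actions with $|a|\le1$, order $k$, and margin $\kappa\phi_k(\log N)$.*

The alternating Markov chain and the reporting game in Step 2 below are ideas of Gensbittel, Pęski and Renault [8]. We replace their probabilistic construction by a polynomial authentication code [4, 24]. The paths in Step 3 are in the spirit of Rubinstein's electronic mail game [19].

*Proof. Step 1: two actions, order $1$, margin $1/8$.* Let $x\in\{-1,1\}$ and $e\in\{0,1\}$ be independent and uniform, and let $y^2=ex$. Under $\mu$, let $y^1=e$. Under $\nu$, let $y^1$ be constant. In both cases $\theta^1_1$ is uniform, so $\mu^{(1)}=\nu^{(1)}$. For $u\in\{0,1\}$ and $v\in\{-1,0,1\}$, set
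$$4a(x,u,v)=1_{\{v=x\}}-3\cdot1_{\{v=-x\}}+1_{\{u\ne|v|\}}-\tfrac12 .$$
If $u=e$, the sum of the first three terms has conditional mean at most $e$ given $y^2$, for every $v$. This gives (T1). Under $\nu$, the policy $v=y^2$ gives $E[4a]=1/2$ for either $u$. This gives (T2).

*Step 2: at most $e^{12n}$ actions, order $n$, margin $3/7$.* Let $n\ge1$ and $b=2n+1$. Let $K_j=(\alpha_j,\beta_j)$, for $0\le j\le b$, be independent and uniform on $\mathbb F_7^2$. Define
$$\chi(K_{j-1},K_j)=\beta_{j-1}+\alpha_{j-1}\alpha_j+\alpha_{j-1}^2\beta_j .$$
Under $\mu$, put $\tau_j=\chi(K_{j-1},K_j)$ for $1\le j\le b$. Under $\nu$, do the same, except that $\tau_b$ is uniform and independent of everything else. The state is $\xi_0=K_0$. Among the pairs $\xi_j=(K_j,\tau_j)$ with $j\ge1$, Player 1 observes those of odd index and Player 2 those of even index.

We claim that for $l\le b-1$, the belief $\theta^i_l$ is the same function under $\mu$ and $\nu$ of Player $i$'s pairs with index at most $l$. Assume this for some $l\le b-2$. Then $\theta^i_{l+1}$ is the conditional law of a fixed function of $(\xi_0,\dots,\xi_l)$.

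If $(i,l)=(2,0)$, the belief is uniform, since $y^2$ is independent of the state. Otherwise Player $i$ observes $\xi_l$ or $\xi_{l+1}$. The sequence $(\xi_j)$ is Markov under both laws, so later pairs can be dropped from the conditioning. What remains depends only on the law of $(\xi_0,\dots,\xi_{b-1})$, which is common to $\mu$ and $\nu$. The claim follows, and so $\mu^{(n)}=\nu^{(n)}$.

In the game, each player reports a pair $(K'_j,\tau'_j)$ for each of their indices, and $K'_0$ is the state. Check $j$ passes if $\tau'_j=\chi(K'_{j-1},K'_j)$. Let $W=1$ if some check fails and the first failure has odd index, and let $W=0$ otherwise. Put $a=W-2/7$. Player 1 has $7^{3(n+1)}\le e^{12n}$ actions.

Fix a player's measurement and report, and suppose that the opponent is truthful. Suppose that the player's first false pair has index $j$, with $j<b$ if the law is $\nu$. All earlier checks pass. Check $j$ passes only if
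$$\tau'_j-\tau_j=\alpha_{j-1}(\alpha'_j-\alpha_j)+\alpha_{j-1}^2(\beta'_j-\beta_j).$$
This equation has at most two solutions $\alpha_{j-1}$. The measurement involves $K_{j-1}$ only through $\tau_j$, where the uniform variable $\beta_{j-1}$ is added. Hence $\alpha_{j-1}$ is conditionally uniform, and check $j$ fails with probability at least $5/7$.

Under $\mu$, truthful play by Player 1 therefore gives $EW\le2/7$, which is (T1). Under $\nu$, let Player 2 be truthful. If Player 1 lies before index $b$, then $E[W\mid y^1]\ge5/7$. Otherwise the first $b-1$ checks pass, and the last fails with probability $6/7$, because $K_{b-1}$ is independent of $y^1$. This proves (T2).

*Step 3: stretching.* Take a test with $|a|\le1$, order $n$ and margin $\rho$, and let $\ell$ be odd. We construct a test on the same set $A$ with $|a'|\le1$, order $n\ell$ and margin $\rho/(2\ell)$.

Draw $\omega=(x,y^1,y^2)$ from the old structure. Independently, draw $r$ uniformly from $\{1,\dots,\ell\}$, and regard it as the edge $\{r-1,r\}$ of a path with vertices $0,\dots,\ell$. Label vertex $0$ by $(0,y^1)$, vertex $\ell$ by $(\ell,y^2)$, and each interior vertex $s$ by $(s,\omega)$. Player 1 observes the label of the even end of edge $r$, and Player 2 that of the odd end.

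The new state is $(x,\sigma)$ with $\sigma=(-1)^{r-1}$. Player 2 chooses an additional bit $t\in\{0,1\}$, and the cost is
$$a'\big((x,\sigma),u,(v,t)\big)=\tfrac12\sigma\big(a(x,u,v)-t\big).$$

For (T1), Player 1 uses $\gamma^1(y^1)$ at every even vertex. The two edges at an interior odd vertex have opposite signs, so their expected costs cancel. Only edge $\ell$ remains, and it contributes $E[a-t]/(2\ell)\le0$.

For (T2), Player 2 at vertex $s$ uses $\gamma^2(y^2)$ and sets $t=1$ with probability $t_s=\rho(\ell-s)/\ell$. At vertex $0$, Player 1's conditional cost is at least $(\rho-t_1)/2=\rho/(2\ell)$. At an interior even vertex $s$, the terms in $a$ cancel. This leaves $(t_{s-1}-t_{s+1})/4=\rho/(2\ell)$.

It remains to check the order. Write $[j]=\max\{0,\lceil j/\ell\rceil\}$. We claim that the new belief of order $j$ at vertex $s$ is a function, not depending on the old structure, of
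$$\theta^1_{[j]}\ \text{ if }s=0,\qquad\big(x,\theta^1_{[j-s]},\theta^2_{[j-\ell+s]}\big)\ \text{ if }0<s<\ell,\qquad\theta^2_{[j]}\ \text{ if }s=\ell.$$
This is trivial for $j=0$. At an interior vertex, the belief of order $j+1$ is determined by $x$ and the beliefs of order $j$ at the two neighbors, which gives the inductive step.

At vertex $0$, the belief of order $j+1$ is the conditional law, given $y^1$, of a function of $(x,\theta^1_{[j-1]},\theta^2_{[j+1-\ell]})$. Since $[j+1-\ell]=[j+1]-1$, this law is determined by $\theta^1_{[j+1]}$. Vertex $\ell$ is symmetric. Taking $j=n\ell$ shows that the new test has order $n\ell$.

*Step 4: choice of parameters.* Put $n=\max\{1,\lfloor(\log N)/12\rfloor\}\ge(\log N)/24$. After duplicating actions if necessary, Step 1 or Step 2 gives a test on $N$ actions with order $n$ and margin $1/8$. Stretch it by the least odd $\ell\ge k/n$. Since $\ell\le3\max\{1,k/n\}$, the margin is at least $\min\{1,n/k\}/48\ge\kappa\phi_k(\log N)$. $\square$

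Now fix $k$. For nonempty $S\subset\mathbb U$, consider the tests of order $k$ on finite subsets of $S$ whose cost is 1-Lipschitz in $u$ and satisfies $|a|\le\operatorname{diam}S$. Let $F(S)$ be the supremum of their margins. Then $F$ is increasing and $0\le F(S)\le\operatorname{diam}S$.

**Lemma 3.7.** *Let $u_1,\dots,u_N\in\mathbb U$ be at mutual distance at least $\epsilon$, and let $S_i\subset B(u_i,\epsilon/16)$ be nonempty. Then*
$$F\Big(\bigcup_iS_i\Big)\ge\frac\kappa4\,\epsilon\,\phi_k(\log N)+\min_iF(S_i).$$

*Proof.* We may assume $N\ge2$. Let test $0$ be that of Lemma 3.6, with action set $\{1,\dots,N\}$. For $i\ge1$, let test $i$ be any test allowed in the definition of $F(S_i)$, with margin $\rho_i$.

Form the independent products $\mu=\bigotimes_{i=0}^N\mu_i$ and $\nu=\bigotimes_{i=0}^N\nu_i$. Conditional laws in a product are products of conditional laws. By induction, the beliefs of order $k$ are fixed functions of the component beliefs of order $k$. Hence $\mu^{(k)}=\nu^{(k)}$.

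Player 2 chooses one action $v_i$ in every test. Player 1 chooses an action $u$ from one of the tests $i\ge1$, and pays
$$a(x,u,v)=\tfrac\epsilon4\,a_0(x_0,i,v_0)+a_i(x_i,u,v_i).$$
We have $|a|\le3\epsilon/8$, while different sets $S_i$ are at distance at least $7\epsilon/8$. So $a$ is 1-Lipschitz in $u$ and is bounded by the diameter of the union.

Under $\mu$, Player 1 selects $i=\gamma^1_0(y^1_0)$ and then $u=\gamma^1_i(y^1_i)$. Conditionally on all components other than the $j$th, $v_j$ is given by a policy in test $j$. For $j\ge1$, this conditioning also determines whether $i=j$. By (T1), each test therefore contributes at most $0$ to the expected cost.

Under $\nu$, Player 2 uses the policy from (T2) in every component. By independence, the conditional cost of any action from test $i$ is at least $\frac\kappa4\epsilon\phi_k(\log N)+\rho_i$. Taking the supremum over the component tests completes the proof. $\square$

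*Proof of Theorem 3.1(ii).* Lemma 3.7 is a growth condition in the sense of Talagrand [22, 23]. We apply his greedy partition argument, giving the details for $\phi=\phi_k$.

Rescale so that $D=1$, and let $\epsilon_j=16^{-j}$. Applying Lemma 3.7 to two points at distance $1$ gives
$$F(\mathbb U)\ge\tfrac\kappa4\phi(\log2)>0.\tag{3.9}$$
Put $\eta_j=2^{-j}F(\mathbb U)$.

We define nested finite partitions, starting from $\{\mathbb U\}$ at level $0$. To split a cell $A$ of level $j-1$, set $Z_1=A$. While $Z_i$ is nonempty, choose $u_i\in Z_i$ that maximizes $F(Z_i\cap B(u_i,\epsilon_{j+1}))$ to within $\eta_j$. Make $Z_i\cap B(u_i,\epsilon_j)$ a cell of level $j$, with center $u_i$ and number $i$. Remove this cell from $Z_i$ to obtain $Z_{i+1}$. The centers are $\epsilon_j$-separated, so the process stops.

Let $A_j(u)$ be the cell of level $j$ containing $u$, and let $n_j(u)$ be its number. Consider the splitting of $A_{j-1}(u)$. For each $i\le n_j(u)$, the cell $A_{j+1}(u)$ lies in $Z_i$ and in a ball of radius $\epsilon_{j+1}$ centered in $Z_i$. Hence
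$$F(Z_i\cap B(u_i,\epsilon_{j+1}))\ge F(A_{j+1}(u))-\eta_j.$$
Applying Lemma 3.7 to these $n_j(u)$ sets gives
$$F(A_{j-1}(u))-F(A_{j+1}(u))\ge\tfrac\kappa4\epsilon_j\phi(\log n_j(u))-\eta_j .$$
Summing over $j\ge1$, we get
$$\sum_{j\ge1}\epsilon_j\phi(\log n_j(u))\le12F(\mathbb U)/\kappa.\tag{3.10}$$

For each cell $A_j(u)$ with $j\ge1$, place mass $\prod_{l=1}^j(2n_l(u))^{-2}$ at its center. Level $j$ carries total mass at most $2^{-j}$, so some probability measure $\lambda$ dominates the sum of these masses. If $\epsilon\ge\epsilon_j$, then $B(u,\epsilon)$ contains the center of $A_j(u)$. Since $\phi$ is increasing and subadditive,
$$\begin{aligned}\int_0^1\phi\Big(\log\frac1{\lambda(B(u,\epsilon))}\Big)d\epsilon&\le2\sum_{j\ge1}\epsilon_{j-1}\sum_{l=1}^j\big(\phi(\log2)+\phi(\log n_l(u))\big)\\&\le35\sum_{l\ge1}\epsilon_l\big(\phi(\log2)+\phi(\log n_l(u))\big).\end{aligned}$$
By (3.9) and (3.10), $M_k(\mathbb U)\le430F(\mathbb U)/\kappa$.

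Finally, take a test allowed in the definition of $F(\mathbb U)$, with finite action set $A$ and margin $\rho\ge F(\mathbb U)/2$. Extend it to $\mathbb U$ by
$$2c(x,u,v)=\min_{s\in A}\{a(x,s,v)+d(u,s)\}+d(u,A).$$
The minimum is a 1-Lipschitz extension of $a$. So $c$ satisfies B1 and B2 and equals $a/2$ on $A$. Moreover $c(x,u,v)\ge a(x,s(u),v)/2$, where $s(u)$ is a nearest point of $A$ to $u$. Properties (T1) and (T2) now give
$$J^*(g,\mu)\le0,\qquad J^*(g,\nu)\ge\rho/2\ge\kappa M_k(\mathbb U)/1720.\qquad\square$$

### 3.4. Rates for particular action spaces

Let $\Delta_k(\mathbb U)$ be the supremum of the left side in Theorem 3.1(i) over all state spaces, games and sequences allowed there. The theorem says that $\Delta_k(\mathbb U)\asymp M_k(\mathbb U)$.

**Corollary 3.8.** *For compact $\mathbb U$, we have $\Delta_k(\mathbb U)=O(1/k)$ if and only if some $\lambda\in\mathcal P(\mathbb U)$ satisfies*
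$$\sup_u\int_0^D\log\frac1{\lambda(B(u,\epsilon))}\,d\epsilon<\infty.$$

*Proof.* Sufficiency is immediate. For necessity, choose $\lambda_k$ so that $\int_0^D\min\{k,\log(1/\lambda_k(B(u,\epsilon)))\}\,d\epsilon$ is bounded uniformly in $u$ and $k$. Pass to a subsequence with a weak limit $\lambda$. Closed balls satisfy $\lambda(B)\ge\limsup\lambda_k(B)$, so Fatou's lemma gives the claim. $\square$

**Example 3.1.**

(i) For $N$ points with the discrete metric, $M_k=\min\{1,(\log N)/k\}$. Exchanging the players if necessary, the bound for a finite game with $|c|\le1$ involves only the *smaller* action set.

(ii) For the unit ball of any $r$-dimensional normed space, $M_k\asymp\min\{1,r/k\}$. Normalized volume satisfies $\lambda(B(u,\epsilon))\ge(\epsilon/2)^r$ for $\epsilon\le2$, which gives the upper bound. A $1/2$-separated set of at least $2^r$ points gives the lower bound.

(iii) The order of the metric entropy does not determine the rate. For both of the following spaces, the logarithm of the $\epsilon$-covering number is of order $1/\epsilon$.

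- For $\{0\}\cup\{e_n/\log n:n\ge3\}\subset\ell^\infty$, give mass $n^{-2}$ to the $n$th point and the remainder to $0$. With (2.3), this shows that $M_k\asymp1/k$.
- For $\prod_{j\ge1}\{1,\dots,2^{2^j}\}$, let points that first differ in coordinate $j$ be at distance $2^{-j}$. The uniform measure is optimal, as one sees by following a lightest cylinder at each level. Hence $M_k\asymp\sum_j2^{-j}\min\{1,2^j/k\}\asymp\log(k+1)/k$.

### 3.5. Weak and total variation convergence

We now fix the measurement spaces and relate Definition 2.1 to the convergence notions of [11]. For a bounded function $f$ on $\mathbb X\times\mathbb Y^{-i}$, write $\operatorname{mmse}_\mu(f\mid y^i)=E_\mu(f-E_\mu[f\mid y^i])^2$. Consider the following condition.

*E$_i$*: $\liminf_m\operatorname{mmse}_{\mu_m}(f\mid y^i)\ge\operatorname{mmse}_\mu(f\mid y^i)$ for every bounded continuous $f$ on $\mathbb X\times\mathbb Y^{-i}$.

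It says that Player $i$ asymptotically estimates no better along the sequence than in the limit.

**Theorem 3.9.** *Let B1 hold and let $\mu_m\to\mu$ weakly.*

*(i) Under E$_2$, $\limsup_mJ^*(g,\mu_m)\le J^*(g,\mu)$.*

*(ii) Under E$_1$, $\liminf_mJ^*(g,\mu_m)\ge J^*(g,\mu)$.*

*(iii) Under both conditions, $\mu_m\to\mu$ at every order.*

*Proof.* By Skorokhod's theorem, realize the structures on one probability space with $(x_m,y^1_m,y^2_m)\to(x,y^1,y^2)$ almost surely. Assume E$_i$. Let $f$ and $\psi$ be bounded and continuous, and write $f_m=f(x_m,y_m^{-i})$. By orthogonality,
$$\|E[f_m\mid y^i_m]-\psi(y^i_m)\|_2^2=\|f_m-\psi(y^i_m)\|_2^2-\operatorname{mmse}_{\mu_m}(f\mid y^i).$$
The limit superior is at most $\|E[f\mid y^i]-\psi(y^i)\|_2^2$, which is arbitrarily small for suitable $\psi$. Hence $E[f_m\mid y^i_m]\to E[f\mid y^i]$ in $L^2$.

Bounded continuous functions are dense in $L^2$, and conditional expectation is a contraction. So $E[Z_m\mid y^i_m]\to E[Z\mid y^i]$ in $L^2$ whenever $Z_m\to Z$ in $L^2$ and $Z$ is a function of $(x,y^{-i})$.

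Now let $s_m\to s$ in probability in a Borel subset of a Polish space, with $s$ a function of $y^{-i}$. Testing against a countable convergence-determining family of bounded continuous functions gives
$$\operatorname{Law}(x_m,s_m\mid y^i_m)\to\operatorname{Law}(x,s\mid y^i)\quad\text{in probability}.\tag{3.11}$$
For (i) and (ii), take $s_m=y_m^{-i}$, and apply Lemma 3.4 to the discrete near-optimal policies of Player $-i$ given by Lemma 3.3. For (iii), apply (3.11) inductively to both players' beliefs. The beliefs of each order then converge in probability. $\square$

**Lemma 3.10.** *Suppose that each $\mu_m$ can be coupled with $\mu$ so that $(x_m,y^{-i}_m)\to(x,y^{-i})$ in probability and $\Pr(y^i_m\ne\xi_m)\to0$. Here $\xi_m$ is a garbling of $y^i$, that is, a function of $y^i$ and of noise independent of $(x,y^1,y^2)$. Then E$_i$ holds.*

*Proof.* The optimal estimators $\psi_m$ of $f$ under $\mu_m$ can be taken bounded by $\|f\|_\infty$. Therefore
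$$\operatorname{mmse}_{\mu_m}(f\mid y^i)=E\big(f(x,y^{-i})-\psi_m(\xi_m)\big)^2+o(1)\ge\operatorname{mmse}_\mu(f\mid y^i)+o(1).\qquad\square$$

**Corollary 3.11.** *Convergence at every order holds in each of the following cases:*

*(i) $\|\mu_m-\mu\|_{TV}\to0$;*

*(ii) the priors converge weakly, and the joint channel $Q(dy^1,dy^2\mid x)$ is fixed and continuous in total variation.*

*Proof.* In case (i), use a maximal coupling. In case (ii), couple the states so that $x_m\to x$ almost surely, and then couple $Q(\cdot\mid x_m)$ and $Q(\cdot\mid x)$ maximally. In both cases $\mu_m\to\mu$ weakly, and Lemma 3.10 applies to both players with $\xi_m=y^i$. Now use Theorem 3.9(iii). $\square$

**Remark 3.1.** Theorem 3.1(iii) and Corollary 3.11(ii) contain [11, Theorem 3.6]. Theorem 3.1(i) of [11] allows costs that are only measurable in $x$, and it also follows. In that setting, add the pseudometric $\|c(x,\cdot,\cdot)-c(x',\cdot,\cdot)\|_\infty$ to the metric of $\mathbb X$. This identifies $\mathbb X$ with the graph of a Borel map into the Polish space $C(\mathbb U\times\mathbb V)$. The Borel sets and total variation are unchanged, and B1 now holds.

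**Remark 3.2.** Blackwell monotonicity along the sequence cannot replace E$_i$. Let $x$ be uniform on $\{-1,1\}$, let $y^1$ be constant, and let $y^2_m=x/m$. Take $c=xv$ with $\mathbb U=\mathbb V=[-1,1]$. The structures $\mu_m$ are all garblings of one another and have value $1$, but their weak limit has value $0$.

The same happens under setwise convergence if $y^2$ is uniform on $[0,1]$ and $x$ is its $m$th Rademacher function. Thus the semicontinuity statements in Theorems 3.4 and 3.5 of the arXiv version of [11] need a further hypothesis. Theorem 3.9 supplies one for weak convergence.

## 4. Stochastic Teams and General Games

Theorem 3.1 relies on the players' interests being opposed. The following standard example of correlation that beliefs do not detect (compare [3, 7]) shows this.

**Example 4.1.** Let $y^1,y^2$ be independent uniform signs. Under $\mu$, let $x=y^1y^2$. Under $\nu$, let $x$ be a third independent uniform sign. In both structures each measurement is independent of $x$. By induction, all beliefs are constant, and $\mu^{(k)}=\nu^{(k)}$ for every $k$.

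Let both players choose signs and minimize $1_{\{uv\ne x\}}$. Under $\mu$, playing one's measurement gives cost $0$. Under $\nu$, every pair of policies gives cost $1/2$. Hence beliefs of all orders determine neither team values nor equilibrium costs in general games.

## 5. Conclusion

For zero-sum games satisfying B1 and B2, the largest jump of the value that is compatible with convergence of beliefs up to order $k$ is $M_k(\mathbb U)$, up to universal constants. It is governed by the geometry of one player's action space. Letting $k$ grow recovers continuity under total variation, and under weak convergence of priors for fixed channels that are continuous in total variation.

The lower bound is a worst-case statement, and its finite state space grows with the construction. We have not determined the exact rate when the state space is also fixed in advance.
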